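\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bk}{\bm{k}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{The Frequency Principle for high-dimensional tensor neural networks of any format holds without small weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Qiu and You proved a Frequency Principle for tensor neural networks (TNNs) in the limit of vanishing weights, for shallow tanh networks in the CP format and without a rate. We show that high dimension can take the place of small weights. Consider a shallow TNN of any tensor format and rank, with arbitrary weights and uniformly distributed neuron centres. Each component of its gradient is dominated by the lower of two frequencies, except with probability of order $\exp(-c\min\{\Lambda,\Lambda^2/d\})$. Here $d$ is the dimension and $\Lambda$ is an explicit frequency gap. For bounded integer frequencies that are strictly ordered in every coordinate, $\Lambda$ is at least proportional to $d$, however large the weights are. The exponent is optimal up to an absolute constant. In the original setting of random weights and fixed biases, we find the exact order of the exceptional probability. Finally, we prove the principle at every weight scale for deep sub-networks, when the two frequencies are separated by a fixed factor.
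\end{abstract}

\section{Introduction}

Neural networks have become a common tool for approximating solutions of partial differential equations \cite{raissi}. For problems with many variables and many scales, they meet two obstacles. The first is the cost of representing a function of $d$ variables. The second is the Frequency Principle (F-Principle), or spectral bias \cite{rahaman,xu18,xu20}: gradient methods fit the slowly varying part of a target before the oscillatory part.

Tensor neural networks (TNNs) \cite{wxj,vemuri} deal with the first obstacle. They assign a sub-network to each variable and contract the outputs in a low-rank format, such as the canonical polyadic (CP) or tensor train (TT) format. A usual remedy for the second obstacle is to enlarge the first-layer weights, as in multi-scale networks \cite{liu}. A recent example is RepNN \cite{repnn}, which also has a tensor version. It combines large weights with neuron centres spread uniformly over the domain, an initialization idea that goes back to Nguyen and Widrow \cite{nw}. The authors of \cite{repnn} report that low frequencies still converge faster.

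The theory of the F-Principle follows several lines. Luo et al.\ \cite{luo} bound the share of all frequencies above a cut-off in the training of general deep networks, with constants depending on the trajectory. Wang and Gu \cite{wg} treat linear approximation classes, and Luo and Meng \cite{lm} study infinitely wide separable networks through their tangent kernel. The line we continue compares two given frequencies, parameter by parameter. For a shallow tanh network in one variable, Xu \cite{xu18} showed that the lower frequency gives the larger gradient for most weights of small size $\delta$. Xu et al.\ \cite{xu20} bounded the exceptional fraction by $C\ee^{-c/\delta}$.

The closest earlier result is due to Huang, Qiu and You \cite[Section 2.3]{hqy}. They consider shallow tanh TNNs in the CP format and frequencies with $k_i^2>k_i^1>0$ for all $i$. They show that, for a fraction of the weights in $(0,\delta]^d$ tending to one as $\delta\to0$, every partial derivative of the loss at $\bk^1$ exceeds in modulus the one at $\bk^2$. Like \cite{xu18,xu20}, their argument rests on the factor $\exp(-\pi|k|/(2|w|))$ in the transform of a neuron. It gives no information once the weights are as large as the frequencies.

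In this work we remove the small-weight hypothesis in high dimension, within the Fourier framework of \cite{hqy}. The results are as follows.
\begin{itemize}
\item Theorem~\ref{thm:main} proves the F-Principle for shallow TNNs with arbitrary weights, format and rank, and for a class of activations containing tanh and ReLU. Only the neuron centres are random. For bounded, strictly ordered frequencies the exceptional probability per parameter is $O(\ee^{-cd})$, uniformly in the weights. Theorem~\ref{thm:sharp} shows that the exponent is optimal.
\item Theorem~\ref{thm:cp} uses the probability model of \cite{hqy} and contains its theorem. As $\delta\to0$, the worst-case exceptional fraction has exact order $\delta^d\exp(-\pi\|\bk^2-\bk^1\|_1/(2\delta))$. For each fixed $\delta$ it is exponentially small in $d$. Proposition~\ref{prop:det} gives a version with no exceptional set, which applies during training.
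\item Theorem~\ref{thm:deep} treats tanh sub-networks of any depth, for frequencies separated by a factor independent of the dimension and of the first-layer weight scale.
\end{itemize}

Outside the CP format, a gradient component is a sum of up to exponentially many products. They cancel differently at different frequencies, so a termwise comparison is of no use. We compare the two sums through their Mahler measures \cite{mahler}. This quantity is monotone in the amplitude of each neuron, and the logarithm of the modulus of the sum typically stays within $O(\sqrt d)$ of it, whatever the rank.

The paper proceeds as follows. Section~\ref{sec:tnn} introduces the networks and their spectral gradients. Section~\ref{sec:main} proves the main theorem and its optimality. Sections~\ref{sec:cp} and~\ref{sec:deep} treat fixed biases and deep sub-networks, and section~\ref{sec:conclusion} discusses the limitations.

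\section{Tensor Neural Networks and their Spectral Gradients}
\label{sec:tnn}

We first write all tensor formats in a common form and then compute the gradients of the loss at one frequency. Throughout, $d\geq2$ and all components of a frequency are nonzero. The superscripts in $\bk^1,\bk^2$ are labels. The positive constants $C,c$ may change from line to line.

\subsection{Tensor Neural Networks in General Formats}

Let $\bm y_i:\mathbb R\to\mathbb R^{n_i}$ be the last hidden layer of the $i$th sub-network. A TNN is a function
\begin{equation}\label{eq:tnn}
\Upsilon(\bm x)=T\big(\bm y_1(x_1),\dots,\bm y_d(x_d)\big):=\sum_{\alpha_1,\dots,\alpha_d}T_{\alpha}\prod_{i=1}^d y_{i,\alpha_i}(x_i),
\end{equation}
where the real tensor $T$ depends differentiably on a parameter vector $\bm\eta$. A diagonal $T$ gives the CP format. For the TT format, each $\alpha_i$ is a pair of bond indices, and $T_\alpha$ indicates whether neighbouring pairs match. Tucker and other tensor network formats are also of this form, and linear output layers of the sub-networks can be absorbed into $T$.

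The trainable parameters are $\bm\eta$ and the weights and biases of the $\bm y_i$. Their total number is denoted by $N$. A weight or bias of $\bm y_i$ is said to \emph{belong to coordinate $i$}. Until section~\ref{sec:deep}, the TNN is \emph{shallow}:
\[
y_{i,m}(x)=\sigma(w_{i,m}x+b_{i,m}),\qquad w_{i,m}\neq0 .
\]
We call $p_{i,m}=-b_{i,m}/w_{i,m}$ the \emph{centre} of the neuron.

\subsection{Gradients of the Spectral Loss}

We use the unitary Fourier transform of tempered distributions, with kernel $\ee^{-\ii\bk\cdot\bm x}$. Following \cite{xu18,hqy}, for a target $f$ we set
\[
u(\bk)=\hat\Upsilon(\bk),\qquad D(\bk)=u(\bk)-\hat f(\bk),\qquad L(\bk)=|D(\bk)|^2 .
\]
The target enters only through the two numbers $\hat f(\bk^1)$ and $\hat f(\bk^2)$. For every parameter $\theta$,
\begin{equation}\label{eq:grad}
\partial_\theta L(\bk)=2\re\big(\overline{D(\bk)}\,\partial_\theta u(\bk)\big).
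\end{equation}

\begin{definition}
A real activation $\sigma$ of polynomial growth is \emph{admissible} if, away from the origin, $\hat\sigma$ is a nonvanishing $C^1$ function with
\[
\xi\hat\sigma'(\xi)=-\big(1+h(|\xi|)\big)\hat\sigma(\xi),
\]
where $h$ is positive and nondecreasing and $h(t)/t^2$ is nonincreasing.
\end{definition}

For tanh we have $\hat\sigma(\xi)=-\ii\sqrt{\pi/2}/\sinh(\pi\xi/2)$. With $z=\pi t/2$, this gives
\[
h(t)=z\coth z-1=\sum_{l\geq1}\frac{2z^2}{z^2+l^2\pi^2},
\]
so tanh and the logistic function are admissible. So are softplus, with $h(t)=\pi t\coth\pi t$; arctan, with $h(t)=t$; and $\mathrm{ReLU}^\nu$ for integers $\nu\geq1$, with $h=\nu$.

The transform $\phi$ of a neuron $\sigma(wx+b)$ with centre $p$ satisfies
\begin{equation}\label{eq:phi}
\phi(k)=\frac{\hat\sigma(k/w)}{|w|}\,\ee^{-\ii kp},\qquad
\partial_b\phi=\frac{\ii k}{w}\,\phi,\qquad
\partial_w\phi=\frac{h(|k/w|)+\ii kp}{w}\,\phi .
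\end{equation}
For tanh in particular,
\begin{equation}\label{eq:tanh}
|\phi(k)|=\frac{\sqrt{2/\pi}}{|k|}\,\frac{z}{\sinh z},\qquad z=\frac{\pi|k|}{2|w|}.
\end{equation}
Write $\bm\phi_i=(\phi_{i,m})_m$. Since $u(\bk)=T(\bm\phi_1(k_1),\dots,\bm\phi_d(k_d))$, we obtain
\begin{equation}\label{eq:du}
\partial_\theta u(\bk)=\mu_\theta(\bk)\,T_\theta\big(\bm\phi_1(k_1),\dots,\bm\phi_d(k_d)\big).
\end{equation}
If $\theta$ is an entry of $\bm\eta$, then $\mu_\theta=1$ and $T_\theta=\partial_\theta T$. If $\theta$ is $w_{i,m}$ or $b_{i,m}$, then $\mu_\theta$ is the corresponding nonzero multiplier in \eqref{eq:phi}, and $T_\theta$ is $T$ with all entries having $\alpha_i\neq m$ set to zero. In both cases $T_\theta$ depends neither on $\bk$ nor on the centres. By admissibility,
\begin{equation}\label{eq:Q}
|\mu_\theta(\bk^2)|\leq Q\,|\mu_\theta(\bk^1)|,\qquad Q:=\Big(\max\big\{1,\max_i|k_i^2/k_i^1|\big\}\Big)^2 .
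\end{equation}

We define the \emph{frequency gap} by
\begin{equation}\label{eq:gap}
\Lambda=\sum_{i=1}^d\lambda_i,\qquad
\lambda_i=\min_m\log\frac{|\phi_{i,m}(k_i^1)|}{|\phi_{i,m}(k_i^2)|}
=\min_m\int_{|k_i^1|}^{|k_i^2|}\frac{1+h(t/|w_{i,m}|)}{t}\dd t .
\end{equation}
Individual terms $\lambda_i$ may be negative. If $|k_i^2|\geq|k_i^1|$, then
\begin{equation}\label{eq:gaplower}
\lambda_i\geq\log\frac{|k_i^2|}{|k_i^1|}\ \ \text{for all weights},\qquad
\lambda_i\geq\frac{\pi(|k_i^2|-|k_i^1|)}{2\delta}\ \ \text{for tanh with all }|w_{i,m}|\leq\delta .
\end{equation}
The second bound is the mechanism used in \cite{xu18,xu20,hqy}. The first is weak in one variable, but it accumulates over the coordinates and no choice of weights removes it.

\section{Frequency Principle for Arbitrary Weights}
\label{sec:main}

In this section the frequencies are integer vectors, and the centres are independent and uniform on $[0,2\pi]$. The weights and $\bm\eta$ are arbitrary. At each fixed frequency, the numbers $\phi_{i,m}(k_i)$ then have deterministic moduli and independent uniform phases. We first study multilinear forms in such variables.

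\subsection{Multilinear Forms with Random Phases}

The first lemma is a standard consequence of negative moment bounds for Steinhaus sums; see \cite{rtw} for that subject. We include a short proof.

\begin{lemma}\label{lem:linear}
Let $z_1,\dots,z_n$ be independent and uniform on the unit circle, let $\bm v\in\mathbb C^n\setminus\{0\}$, and put $Y=\log|\sum_m v_mz_m|$. There is an absolute constant $K_0$ such that $\E\,\ee^{s(Y-\E Y)}\leq\ee^{K_0s^2}$ for $|s|\leq1/4$.
\end{lemma}

\begin{proof}
We may assume $\|\bm v\|_2=1$. Put $S=\sum_m v_mz_m$. The characteristic function of $\re S$ is $\varphi(t)=\prod_mJ_0(t|v_m|)$, where $J_0$ is the Bessel function. We have $J_0(x)=1-x^2/4+O(x^4)$ at zero, $|J_0(x)|<1$ for $x\neq0$, and $J_0(x)=O(|x|^{-1/2})$ at infinity. Hence $|J_0(x)|\leq(1+cx^2)^{-1/4}$, and so $|\varphi(t)|\leq(1+ct^2)^{-1/4}$. With $G$ a standard Gaussian variable,
\[
\Prob(|S|\leq\varepsilon)\leq\ee^{1/2}\,\E\,\ee^{-(\re S)^2/(2\varepsilon^2)}=\ee^{1/2}\,\E\,\varphi(G/\varepsilon)\leq C\sqrt\varepsilon\;\E|G|^{-1/2}.
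\]
Together with $\E|S|^2=1$, this gives $\Prob(|Y|\geq y)\leq C\ee^{-y/2}$. Therefore $Y_0=Y-\E Y$ satisfies $\E[Y_0^2\ee^{|Y_0|/4}]\leq K_0$ for an absolute $K_0$. The claim follows from $\ee^x\leq1+x+x^2\ee^{|x|}$.
\end{proof}

\begin{lemma}\label{lem:multi}
Let $T\neq0$ be a tensor of order $d$, and let the $z_{i,m}$ be independent and uniform on the unit circle. For positive numbers $\bm r=(r_{i,m})$, put
\[
Z=\log\Big|\sum_\alpha T_\alpha\prod_{i=1}^d r_{i,\alpha_i}z_{i,\alpha_i}\Big|,\qquad \mathfrak m(\bm r)=\E Z .
\]
Then the logarithmic Mahler measure $\mathfrak m(\bm r)$ is finite, and the following hold.
\begin{itemize}
\item[(i)] If $r_{i,m}\geq\ee^{\lambda_i}r'_{i,m}$ for all $i,m$, then $\mathfrak m(\bm r)\geq\mathfrak m(\bm r')+\sum_i\lambda_i$.
\item[(ii)] For $y>0$ and either sign, $\Prob\big(\pm(Z-\mathfrak m(\bm r))\geq y\big)\leq\exp\big(-\min\{y/8,\ y^2/(4K_0d)\}\big)$.
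\end{itemize}
\end{lemma}

\begin{proof}
Since $Z$ is bounded above, its expectation exists in $[-\infty,\infty)$ and Fubini's theorem applies, even if some radii vanish. Fix $(i,m)$. The sum has the form $A+A'r_{i,m}z_{i,m}$, where $A,A'$ involve neither $r_{i,m}$ nor $z_{i,m}$. Jensen's formula in $z_{i,m}$ gives
\[
\mathfrak m(\bm r)=\E\log\max\{|A|,\ r_{i,m}|A'|\}.
\]
Thus $\mathfrak m$ is nondecreasing in each radius. Choose $\alpha$ with $T_\alpha\neq0$ and set all radii other than the $r_{i,\alpha_i}$ to zero. This shows that $\mathfrak m(\bm r)\geq\log(|T_\alpha|\prod_ir_{i,\alpha_i})>-\infty$. Multiplying all radii of coordinate $i$ by $\ee^{\lambda_i}$ adds $\lambda_i$ to $\mathfrak m$, so monotonicity also gives (i).

For (ii), let $\E_i$ denote integration over the block $\bm z_i=(z_{i,m})_m$. We use the Doob martingale decomposition
\[
Z-\E Z=\sum_{i=1}^d\Delta_i,\qquad\Delta_i=\E_{i+1}\cdots\E_d(Z-\E_iZ),
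\]
where $\Delta_i$ depends only on $\bm z_1,\dots,\bm z_i$. For almost every value of the other blocks, the sum is a nonzero linear form in $\bm z_i$, because $Z$ is almost surely finite. By convexity and Lemma~\ref{lem:linear},
\[
\E_i\,\ee^{s\Delta_i}\leq\E_{i+1}\cdots\E_d\,\E_i\,\ee^{s(Z-\E_iZ)}\leq\ee^{K_0s^2},\qquad|s|\leq1/4 .
\]
Integrating over $\bm z_d,\dots,\bm z_1$ in turn gives $\E\,\ee^{s(Z-\E Z)}\leq\ee^{K_0ds^2}$. Markov's inequality with $|s|=\min\{1/4,\ y/(2K_0d)\}$ proves (ii).
\end{proof}

The next lemma controls the real part in \eqref{eq:grad}. It allows for the fact that the residual itself depends on the random parameters.

\begin{lemma}\label{lem:phase}
Let $v,v',\zeta\in\mathbb C$, let $k$ be a nonzero integer, and let $\tau$ be uniform on $[0,2\pi]$. For $\varepsilon>0$,
\[
\Prob\Big(\big|\re\big[\overline{(v\ee^{-\ii k\tau}-\zeta)}\;v'\ee^{-\ii k\tau}\big]\big|<\varepsilon|\zeta||v'|\Big)\leq\sqrt\varepsilon .
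\]
\end{lemma}

\begin{proof}
We may assume $\zeta v'\neq0$. The real part has the law of $\re(\bar vv')-|\zeta||v'|\cos\gamma$, with $\gamma$ uniform on $[0,\pi]$. The event therefore confines $\cos\gamma$ to an interval of length $2\varepsilon$. For $0\leq\gamma_1\leq\gamma_2\leq\pi$,
\[
\cos\gamma_1-\cos\gamma_2\geq2\sin^2\frac{\gamma_2-\gamma_1}{2}\geq\frac{2(\gamma_2-\gamma_1)^2}{\pi^2}.
\]
Hence $\gamma$ is confined to an interval of length at most $\pi\sqrt\varepsilon$.
\end{proof}

\subsection{Dominance of the Lower Frequency}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Consider a shallow TNN \eqref{eq:tnn} of any format and rank, with an admissible activation, arbitrary nonzero weights, and centres that are independent and uniform on $[0,2\pi]$. Let $\bk^1,\bk^2\in(\mathbb Z\setminus\{0\})^d$ and $\hat f(\bk^1)\neq0$. For every $t>0$, with probability at least
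\[
1-3N\exp\big(-c\min\{t,\ t^2/d\}\big),
\]
all parameters $\theta$ satisfy
\begin{equation}\label{eq:main}
|\partial_\theta L(\bk^2)|\leq Q\,\frac{|D(\bk^2)|}{|\hat f(\bk^1)|}\;\ee^{t-\Lambda}\;|\partial_\theta L(\bk^1)| .
\end{equation}
Moreover, $\partial_\theta L(\bk^1)\neq0$ almost surely unless $T_\theta=0$, in which case both derivatives vanish.
\end{theorem}

\begin{proof}
Fix $\theta$ with $T_\theta\neq0$. For $\nu=1,2$, put
\[
Z_\nu=\log\big|T_\theta\big(\bm\phi_1(k_1^\nu),\dots,\bm\phi_d(k_d^\nu)\big)\big| .
\]
Each $Z_\nu$ has the law described in Lemma~\ref{lem:multi}, with radii $|\phi_{i,m}(k_i^\nu)|$. Their joint law will not be needed. By part (i) and \eqref{eq:gap}, $\E Z_1\geq\E Z_2+\Lambda$. By part (ii), we have $Z_1\geq\E Z_1-t/3$ and $Z_2\leq\E Z_2+t/3$ outside an event of probability at most $2\exp(-c\min\{t,t^2/d\})$. In that case \eqref{eq:du} and \eqref{eq:Q} give
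\begin{equation}\label{eq:amp}
|\partial_\theta u(\bk^2)|\leq Q\,\ee^{2t/3-\Lambda}\,|\partial_\theta u(\bk^1)| .
\end{equation}

Since $d\geq2$, there is a coordinate $i$ to which $\theta$ does not belong. Add a common, independent, uniform shift $\tau$ to all centres of this coordinate, modulo $2\pi$. This preserves the law of the centres, and it multiplies both $u(\bk^1)$ and $\partial_\theta u(\bk^1)$ by $\ee^{-\ii k_i^1\tau}$. We condition on the original centres and apply Lemma~\ref{lem:phase} to obtain
\begin{equation}\label{eq:phase}
\Prob\Big(|\partial_\theta L(\bk^1)|<2\varepsilon\,|\hat f(\bk^1)|\,|\partial_\theta u(\bk^1)|\Big)\leq\sqrt\varepsilon .
\end{equation}
Take $\varepsilon=\ee^{-t/3}$. Combining \eqref{eq:amp}, \eqref{eq:phase} and $|\partial_\theta L(\bk^2)|\leq2|D(\bk^2)||\partial_\theta u(\bk^2)|$ gives \eqref{eq:main} for this $\theta$. A union bound covers all parameters. The last assertion follows from \eqref{eq:phase} with $\varepsilon\to0$, since $Z_1$ is almost surely finite.
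\end{proof}

For bounded and ordered frequencies, as in \cite{hqy}, the theorem takes a simple form.

\begin{corollary}\label{cor:main}
In Theorem~\ref{thm:main}, assume $|k_i^1|<|k_i^2|\leq K$ for all $i$ and $|\hat f(\bk^1)|\geq c_1>0$. Then $\Lambda\geq d/K$ for all weights. For every $c_2>0$,
\[
\Prob\Big(|D(\bk^2)|\leq c_2\ \text{ and }\ |\partial_\theta L(\bk^2)|>\ee^{-\Lambda/2}|\partial_\theta L(\bk^1)|\ \text{ for some }\theta\Big)\leq CN\ee^{-c\Lambda},
\]
where $C,c$ depend only on $K,c_1,c_2$. For tanh with all $|w_{i,m}|\leq\delta$, we also have $\Lambda\geq\pi d/(2\delta)$.
\end{corollary}

\begin{proof}
The bounds on $\Lambda$ follow from \eqref{eq:gaplower}. If $K^2c_2/c_1\leq\ee^{\Lambda/4}$, take $t=\Lambda/4$, for which $\min\{t,t^2/d\}\geq\Lambda/(16K)$. Otherwise $\Lambda$ is bounded in terms of $K,c_1,c_2$, and the estimate holds for large $C$.
\end{proof}

Thus small weights and high dimension are each sufficient for the F-Principle, the latter provided that $N$ is subexponential in $d$.

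\begin{remark}
For general formats, some assumption on the centres is necessary. Two neurons with equal weights and centres $\pi/|k|$ apart have transforms whose sum vanishes at $k$ but not at $2k$.
\end{remark}

\subsection{Optimality of the Exponent}

Taking $t$ proportional to $\Lambda$ in Theorem~\ref{thm:main} gives the exponent $\min\{\Lambda,\Lambda^2/d\}$. It is attained at every weight scale and in every dimension.

\begin{theorem}\label{thm:sharp}
There are absolute constants $C,c>0$ with the following property. Let $\sigma$ be admissible, let $\delta>0$, and consider
\[
\Upsilon(\bm x)=a\prod_{i=1}^d\big[\sigma(\delta(x_i-p_{i,1}))+\sigma(\delta(x_i-p_{i,2}))\big]
\]
with centres that are independent and uniform on $[0,2\pi]$. Let $\bk^1,\bk^2\in(\mathbb Z\setminus\{0\})^d$ satisfy $|k_i^1|\neq|k_i^2|$ for all $i$ and $\Lambda\geq0$. Then there is a target with $|\hat f(\bk^1)|=|\hat f(\bk^2)|=1$ such that, for all sufficiently small $|a|$,
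\[
\Prob\big(|\partial_aL(\bk^2)|>|\partial_aL(\bk^1)|\big)\geq c\exp\big(-C\min\{\Lambda,\ \Lambda^2/d\}\big).
\]
\end{theorem}

\begin{proof}
By continuity in $a$ and Fatou's lemma, it suffices to treat $a=0$. The variables $\tau_i=p_{i,2}-p_{i,1}\bmod2\pi$ are independent, uniform, and independent of the $p_{i,1}$. Put $\Phi=\partial_au$. Then
\[
\frac{|\Phi(\bk^2)|}{|\Phi(\bk^1)|}=\ee^{S-\Lambda},\qquad S=\sum_{i=1}^dY_i,\qquad
Y_i=\log|1+\ee^{\ii k_i^2\tau_i}|-\log|1+\ee^{\ii k_i^1\tau_i}| .
\]
Take $\hat f(\bk^1)=1$ and $\hat f(\bk^2)\in\{1,\ii\}$. On the event $|\re\Phi(\bk^1)|<|\Phi(\bk^2)|/\sqrt2$, the required inequality holds for at least one of these two targets. Given the $\tau_i$, the phase of $\Phi(\bk^1)$ is uniform. Hence, for one of the two targets, the probability in the theorem is at least
\begin{equation}\label{eq:lower}
c\,\E\min\{1,\ee^{S-\Lambda}\}\geq c\max\big\{\Prob(S\geq\Lambda),\ \ee^{-\Lambda}\Prob(S\geq0)\big\}.
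\end{equation}

The function $\log|1+\ee^{\ii\tau}|=\sum_{l\geq1}(-1)^{l+1}\cos(l\tau)/l$ has mean zero, variance $\pi^2/12$ and a finite fourth moment. Write $|k_i^1/k_i^2|=q/q'$ in lowest terms, so that $qq'\geq2$. The covariance of the two logarithms in $Y_i$ has modulus at most $\frac12\sum_{l\geq1}(l^2qq')^{-1}\leq\pi^2/24$. Thus $\E Y_i=0$, $\E Y_i^2\geq\pi^2/12$ and $\E Y_i^4\leq C$.

Let $S'$ be a sum of $n$ distinct $Y_i$. H\"older's inequality gives
\[
2\,\E\max\{S',0\}=\E|S'|\geq\frac{(\E S'^2)^{3/2}}{(\E S'^4)^{1/2}}\geq c\sqrt n .
\]
Since $\E S'^2\leq Cn$, the Paley--Zygmund inequality yields absolute constants $c_0,\beta_0\in(0,1)$ with $\Prob(S'\geq c_0\sqrt{2n})\geq\beta_0$. In particular $\Prob(S\geq0)\geq\beta_0$, and \eqref{eq:lower} proves the theorem when $\Lambda>c_0d$.

If $\Lambda\leq c_0d$, put $J=\max\{1,\lceil\Lambda^2/(c_0^2d)\rceil\}\leq d$. Split the coordinates into $J$ groups, each of size at least $d/(2J)$. With probability at least $\beta_0^J$, every group contributes at least $c_0\sqrt{d/J}$ to $S$. Then $S\geq c_0\sqrt{Jd}\geq\Lambda$, and \eqref{eq:lower} completes the proof.
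\end{proof}

\begin{remark}
For tanh with all $|w_{i,m}|=\delta$, we have $\Lambda=\log W(\bk^2)-\log W(\bk^1)$, where $W(\bk)=\prod_i\sinh(\pi|k_i|/(2\delta))$. Theorem~\ref{thm:main} therefore ranks frequencies by $W$, even when they are not ordered coordinatewise. This ranking tends to that of $\|\bk\|_1$ as $\delta\to0$ and to that of $\prod_i|k_i|$ as $\delta\to\infty$. By Theorem~\ref{thm:sharp}, a gap of order $\sqrt d$ is not sufficient.
\end{remark}

\section{CP Networks with Fixed Biases}
\label{sec:cp}

We now return to the model of \cite{hqy},
\begin{equation}\label{eq:cp}
\Upsilon(\bm x)=\sum_{j=1}^ra_j\prod_{i=1}^d\tanh(w_{i,j}x_i+b_{i,j}),
\end{equation}
and allow real frequencies. Let $\Phi_j(\bk)=a_j\prod_i\phi_{i,j}(k_i)$ be the transform of the $j$th term.

\subsection{The Exceptional Fraction of Weights}

Let the $a_j$ and $b_{i,j}$ be fixed, and let the weights be independent and uniform on $(0,\delta]$. Since tanh is odd, other signs of the weights can be absorbed into the $a_j$ and $b_{i,j}$. Define
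\[
P_\delta=\Prob\big(|\partial_\theta L(\bk^1)|\leq|\partial_\theta L(\bk^2)|\text{ for some }\theta\big).
\]
The theorem of \cite{hqy} states that $P_\delta\to0$ as $\delta\to0$. To describe $P_\delta$, put
\[
\rho_i(w)=\frac{\sinh(\pi k_i^1/(2w))}{\sinh(\pi k_i^2/(2w))},\qquad\bar\rho_i=\frac1\delta\int_0^\delta\rho_i(w)\dd w .
\]

\begin{theorem}\label{thm:cp}
Let $B\geq1$ and $\delta>0$. Assume that $a_j\neq0$, $|b_{i,j}|\geq1/B$, $1/B\leq k_i^1\leq k_i^2\leq B$ and $\bk^1\neq\bk^2$. With $F=|\hat f(\bk^1)|$, assume also that $|\hat f(\bk^2)|\leq BF$ and
\begin{equation}\label{eq:output}
A_\delta:=\sum_{j=1}^r|a_j|\prod_{i=1}^d\frac{\sqrt{\pi/2}}{\delta\sinh(\pi k_i^1/(2\delta))}\leq\frac F{20B}.
\end{equation}
Then, with $C,c$ depending only on $B$,
\begin{equation}\label{eq:cpupper}
P_\delta\leq C\,rd\,(1+\delta)\prod_{i=1}^d\bar\rho_i .
\end{equation}
Suppose in addition that $|\hat f(\bk^2)|\geq F/B$, and let $P'_\delta$ be the value of $P_\delta$ when $\hat f(\bk^2)$ is multiplied by $\ii$. Then
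\begin{equation}\label{eq:cplower}
\max\{P_\delta,P'_\delta\}\geq c\,(1+\delta)^{-2}\prod_{i=1}^d\bar\rho_i .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:tanh}, $\sum_j|\Phi_j(\bk^\nu)|\leq A_\delta$ for $\nu=1,2$ and all weights in $(0,\delta]$. Fix a parameter $\theta$ of the $j$th term and a coordinate $i$ to which it does not belong. Condition on all weights except $w_{i,j}$. The variable $t=1/w_{i,j}$ has density $1/(\delta t^2)$ on $[1/\delta,\infty)$.

We have $\partial_\theta u(\bk^1)=\mu\,\Phi_j(\bk^1)$, where $\mu$ is $1/a_j$ or a multiplier from \eqref{eq:phi}. Neither $\mu$ nor $D(\bk^1)-\Phi_j(\bk^1)$ depends on $t$, and the latter has modulus $\beta\in[F/2,2F]$. Therefore
\[
g(t):=\frac{\partial_\theta L(\bk^1)}{2|\partial_\theta u(\bk^1)|}=\beta\cos(\omega t+\gamma)+\epsilon(t),\qquad
\epsilon(t)=|\Phi_j(\bk^1)|\,\frac{\re\mu}{|\mu|},
\]
where $\omega=k_i^1|b_{i,j}|$ and $\gamma$ is constant. As a function of $t$, $|\Phi_j(\bk^1)|$ is proportional to $t/\sinh(\pi k_i^1t/2)$, whose logarithmic derivative lies in $[-\pi k_i^1/2,0]$. Hence \eqref{eq:output} gives $|\epsilon|\leq\beta/10$ and $|\epsilon'|\leq\beta\omega/6$.

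Put $\ell=2\pi/\omega\leq2\pi B^2$ and $t_n=1/\delta+n\ell$. Let $m_n(y)$ be the Lebesgue measure of $\{t\in[t_n,t_{n+1}]:|g(t)|\leq y\}$. We claim that
\begin{equation}\label{eq:sublevel}
m_n(y)\leq\frac{4\ell y}{\beta}\quad(y>0),\qquad m_n(y)\geq\frac{\ell y}{4\pi\beta}\quad(0<y\leq\beta).
\end{equation}
The upper bound is trivial for $y>\beta/4$. For $y\leq\beta/4$, the set lies in the at most three subintervals where $|\cos(\omega t+\gamma)|\leq1/2$. On each of them $|g'|\geq\beta\omega/2$, so $m_n(y)\leq12y/(\beta\omega)$. For the lower bound, note that $g$ has a zero in $[t_n,t_{n+1}]$ and that $|g'|\leq2\beta\omega$.

Next let $\psi(t)=\rho_i(1/t)/(\delta t^2)$, so that $\int_{t_0}^\infty\psi=\bar\rho_i$. The function $z\coth z$ is increasing and lies between $1$ and $1+z$. It follows that the logarithmic derivative of $\rho_i(1/t)$ lies in $[-\pi B/2,0]$. Thus $\psi$ is decreasing, and
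\[
\psi(t+s)\geq\ee^{-\pi Bs/2}(1+\delta s)^{-2}\,\psi(t),\qquad t\geq t_0,\ s\geq0 .
\]
Integration in $s$ at $t=t_0$ gives $\psi(t_0)\leq(\pi B/2+2\delta)\bar\rho_i$. Integration in $t$ at $s=\ell$ gives $\int_{t_1}^\infty\psi\geq c(1+\delta)^{-2}\bar\rho_i$. Comparing sums with integrals, we obtain
\begin{equation}\label{eq:sums}
\ell\sum_{n\geq0}\psi(t_n)\leq C(1+\delta)\bar\rho_i,\qquad
\ell\sum_{n\geq0}\psi(t_{n+1})\geq c(1+\delta)^{-2}\bar\rho_i .
\end{equation}

Let $\Pi=\prod_{l\neq i}\rho_l(w_{l,j})\leq1$. We have $|D(\bk^2)|\leq2BF$ and $Q\leq B^4$. If $|\partial_\theta L(\bk^1)|\leq|\partial_\theta L(\bk^2)|$, it follows that $|g(t)|\leq2B^5F\,\Pi\,\rho_i(1/t)$. On $[t_n,t_{n+1}]$, bound $\rho_i(1/t)$ and the density by their values at $t_n$. By \eqref{eq:sublevel} and \eqref{eq:sums}, the conditional probability of this event is at most $C(1+\delta)\Pi\bar\rho_i$. Averaging over the other weights and summing over the $r(2d+1)$ parameters proves \eqref{eq:cpupper}.

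For \eqref{eq:cplower}, take $\theta=a_j$. At each value of the weights, one of the two targets satisfies
\[
|\partial_\theta L(\bk^2)|\geq2|\partial_\theta u(\bk^2)|\Big(\frac{|\hat f(\bk^2)|}{\sqrt2}-A_\delta\Big)\geq\frac FB\,|\partial_\theta u(\bk^2)| .
\]
Hence $P_\delta+P'_\delta\geq\Prob\big(|g(t)|\leq F\,\Pi\,\rho_i(1/t)/(2B)\big)$, and the threshold here is at most $\beta$. We now bound $\rho_i(1/t)$ and the density from below by their values at $t_{n+1}$. The lower bounds in \eqref{eq:sublevel} and \eqref{eq:sums} give a conditional probability of at least $c(1+\delta)^{-2}\Pi\bar\rho_i$. Averaging proves \eqref{eq:cplower}.
\end{proof}

Condition \eqref{eq:output} says that the initial output at $\bk^1$ is small compared with the target. It holds automatically in each of the following two limits.

\emph{Small weights.} Fix the network data and let $k_i^2>k_i^1$ for all $i$. As $\delta\to0$ we have $A_\delta\to0$, so the hypothesis $|D(\bk^1)|>c_1$ of \cite{hqy} gives $F\geq c_1$, and Theorem~\ref{thm:cp} applies for some $B$. The substitution $t=1/w$ shows that
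\[
\prod_{i=1}^d\bar\rho_i\sim\Big(\prod_{i=1}^d\frac{2}{\pi(k_i^2-k_i^1)}\Big)\,\delta^d\exp\Big(-\frac{\pi\|\bk^2-\bk^1\|_1}{2\delta}\Big).
\]
This recovers the theorem of \cite{hqy}, with a rate whose order cannot be improved.

\emph{High dimension.} Fix any $\delta$. Let $B$ be fixed, $F\geq c_1$, $k_i^1\geq1$ and $k_i^2\geq qk_i^1$ for some $q>1$. Let $r$ and $\sum_j|a_j|$ grow at most polynomially in $d$. By \eqref{eq:tanh}, $A_\delta\leq(2/\pi)^{d/2}\sum_j|a_j|\to0$. By \eqref{eq:gaplower}, $\bar\rho_i\leq1/q$. Hence $P_\delta\leq Crd(1+\delta)q^{-d}$ for large $d$.

\subsection{Dominance during Training}

If the weight and the bias of a neuron are considered together, no exceptional set is needed. Write $\nabla_{i,j}=(\partial_{w_{i,j}},\partial_{b_{i,j}})$.

\begin{proposition}\label{prop:det}
Consider \eqref{eq:cp} with any admissible activation, and let $k_l^2\geq k_l^1>0$ for all $l$. At every parameter value with nonzero weights and $D(\bk^1)\neq0$,
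\begin{equation}\label{eq:det}
\|\nabla_{i,j}L(\bk^2)\|_2\leq Q\,\kappa_{i,j}\,\frac{|D(\bk^2)|}{|D(\bk^1)|}\Big(\prod_{l=1}^d\frac{k_l^1}{k_l^2}\Big)\|\nabla_{i,j}L(\bk^1)\|_2 ,
\end{equation}
where $\kappa_{i,j}=h_{i,j}/k_i^1+k_i^1(1+p_{i,j}^2)/h_{i,j}$ and $h_{i,j}=h(k_i^1/|w_{i,j}|)$.
\end{proposition}

\begin{proof}
Put $\zeta_\nu=2\overline{D(\bk^\nu)}\Phi_j(\bk^\nu)$. By \eqref{eq:grad} and \eqref{eq:phi},
\[
\nabla_{i,j}L(\bk^\nu)=\frac{M_\nu}{w_{i,j}}\begin{pmatrix}\re\zeta_\nu\\ \im\zeta_\nu\end{pmatrix},\qquad
M_\nu=\begin{pmatrix}h(k_i^\nu/|w_{i,j}|)&-k_i^\nu p_{i,j}\\0&-k_i^\nu\end{pmatrix}.
\]
In the Frobenius norm, $\|M_2\|\leq Q\|M_1\|$ and $\|M_1\|\|M_1^{-1}\|=\|M_1\|^2/|\det M_1|=\kappa_{i,j}$. Finally, \eqref{eq:gaplower} gives $|\Phi_j(\bk^2)|\leq|\Phi_j(\bk^1)|\prod_lk_l^1/k_l^2$.
\end{proof}

The proposition applies at every step of any training algorithm. For example, keep the $a_j$ fixed and run gradient flow on $L(\bk^1)+L(\bk^2)$, the two-frequency model of \cite[Theorem 2]{xu20}. Suppose that the factor in \eqref{eq:det} is at most $\varepsilon\leq1/2$ for all $i,j$ on a time interval. On that interval,
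\[
\frac{\mathrm d}{\mathrm dt}L(\bk^1)\leq-(1-\varepsilon)\|\nabla L(\bk^1)\|_2^2,\qquad
\Big|\frac{\mathrm d}{\mathrm dt}L(\bk^2)\Big|\leq\varepsilon(1+\varepsilon)\|\nabla L(\bk^1)\|_2^2 .
\]
The total variation of $L(\bk^2)$ is therefore at most $3\varepsilon$ times the decrease of $L(\bk^1)$.

\section{Tensor Neural Networks with Deep Sub-networks}
\label{sec:deep}

We now let each $\bm y_i$ in \eqref{eq:tnn} be the last layer $\bm y^{(H)}$ of its own tanh network of width $n$ and depth $H\geq2$:
\[
y^{(1)}_m(x)=\tanh(w_mx+b_m),\qquad\bm y^{(l)}=\tanh\big(W^{(l)}\bm y^{(l-1)}+\bm b^{(l)}\big),\quad l=2,\dots,H .
\]
The entries of $W^{(l)}$ and $\bm b^{(l)}$ with $l\geq2$ are called \emph{upper parameters} and form a vector $\bm\vartheta\in\mathbb R^q$. The transform of such a network has no closed form. We bound it from below using a single Taylor coefficient in $\bm\vartheta$ and the following Cartan--Remez estimate. Estimates of this type are well known \cite{brudnyi,nsv}; we prove the form we need.

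\begin{lemma}\label{lem:cartan}
Let $\Psi$ be holomorphic, with $|\Psi|\leq1$, on the complex $\varrho$-neighbourhood of $\mathcal B=[-R,R]^q$. Suppose that $|\partial_{j_1}\cdots\partial_{j_\nu}\Psi(0)|\geq\ee^{-A}$ for some $A\geq1$ and distinct indices $j_1,\dots,j_\nu$, where $\nu\geq0$. For $\bm\vartheta$ uniform on $\mathcal B$,
\[
\E|\Psi(\bm\vartheta)|^{-s}\leq\ee^{CAs},\qquad0<s\leq c/A,
\]
where $C,c$ depend only on $q,R,\varrho$.
\end{lemma}

\begin{proof}
Compare the derivative with the mixed difference quotient of step $t\leq R$. Cauchy's estimates give $\ee^{-A}\leq(2/t)^\nu\max_{\mathcal B}|\Psi|+Ct$. Taking $t=c\ee^{-A}$, we find $\bm\vartheta_0\in\mathcal B$ with $|\Psi(\bm\vartheta_0)|\geq\ee^{-CA}$.

For $\bm\vartheta_1\in\mathcal B$, the function $g(z)=\Psi(\bm\vartheta_0+z(\bm\vartheta_1-\bm\vartheta_0))$ is holomorphic and bounded by one on a fixed bounded convex neighbourhood $U$ of $[0,1]$. Let $\chi$ map $U$ conformally onto the unit disc, with $\chi(0)=0$. Fix $r_0<r_1<1$ with $|\chi|\leq r_0$ on $[0,1]$. By Jensen's formula, $g\circ\chi^{-1}$ has $J\leq CA$ zeros $\chi(z_1),\dots,\chi(z_J)$ in the closed disc of radius $r_1$.

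Divide $g\circ\chi^{-1}$ by the Blaschke factors of these zeros. The quotient is bounded by one, has no zeros in that disc, and has modulus at least $\ee^{-CA}$ at the origin. By Harnack's inequality, its modulus is at least $\ee^{-CA}$ on the disc of radius $r_0$. Since $\chi^{-1}$ is Lipschitz on the disc of radius $r_1$, we conclude that
\[
|g(z)|\geq\ee^{-CA}\prod_{j=1}^J|z-z_j|,\qquad z\in[0,1].
\]
Choose $s_0=c/A$ so that $s_0J\leq1/2$ for every $\bm\vartheta_1$. Then $\int_0^1|z-z_j|^{-s_0J}\dd z\leq3$, and H\"older's inequality gives $\int_0^1|g|^{-s_0}\dd z\leq C$.

A uniform point of $\mathcal B$ can be written as $\bm\vartheta_0+z(\bm\vartheta_1-\bm\vartheta_0)$, where $\bm\vartheta_1$ is a random boundary point and $z\in[0,1]$ is independent of it, with density $qz^{q-1}\leq q$. Hence $\E|\Psi|^{-s_0}\leq C$. For $s\leq s_0$, H\"older's inequality gives $\E|\Psi|^{-s}\leq C^{s/s_0}$.
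\end{proof}

\begin{theorem}\label{thm:deep}
Given $H\geq2$, $n\geq1$, $R>0$ and $B\geq1$, there are constants $M,C,c>0$ such that the following holds for all $d\geq2$, $\delta>0$ and $T$. Let the first-layer weights satisfy $\delta/B\leq|w_{i,m}|\leq\delta$. Let the first-layer centres be uniform on $[0,2\pi]$ and the upper parameters be uniform on $[-R,R]$, all independently. Let $\bk^1,\bk^2\in(\mathbb Z\setminus\{0\})^d$ satisfy $|k_i^2|\geq M|k_i^1|$ for all $i$, and let $\hat f(\bk^1)\neq0$. Put
\[
\Omega=1+\|\bk^1\|_\infty/\delta+\log(1+\delta).
\]
Then, with probability at least $1-CN\ee^{-cd/\Omega}$, all parameters $\theta$ satisfy
\[
|\partial_\theta L(\bk^2)|\leq\ee^{-d}\,\frac{|D(\bk^2)|}{|\hat f(\bk^1)|}\,|\partial_\theta L(\bk^1)| .
\]
\end{theorem}

\begin{proof}
Fix $\theta$ and write $\partial_\theta u(\bk)=T_\theta(\bm X_1(k_1),\dots,\bm X_d(k_d))$. If $\theta$ belongs to coordinate $i$, we call that coordinate \emph{special} and put $\bm X_i=\partial_\theta\hat{\bm y}_i$. For all other coordinates, $\bm X_i=\hat{\bm y}_i$. The tensor $T_\theta$ is $\partial_\theta T$ if $\theta$ is an entry of $\bm\eta$, and $T$ otherwise, with one modification. If $\theta$ is the bias or an incoming weight of neuron $m$ in the last layer of $\bm y_i$, only that neuron depends on $\theta$, and we set the entries with $\alpha_i\neq m$ to zero. We may assume $T_\theta\neq0$. In Steps 1--3 we condition on the centres.

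\emph{Step 1: upper bounds.} The map $(\bm\vartheta,\bm y^{(1)})\mapsto\bm y^{(H)}$ is real analytic. It is therefore holomorphic and bounded, together with its first two derivatives, on a complex neighbourhood of $\mathcal B\times[-1,1]^n$. For small $\gamma>0$, tanh maps the strip $|\im z|\leq\gamma$ as close to $[-1,1]$ as we wish, and $|\tanh'z|\leq C\ee^{-2|\re z|}$ there.

Let $G$ be a component of $\bm y^{(H)}$ or its derivative in an upper parameter. For $\bm\vartheta$ in a fixed complex neighbourhood of $\mathcal B$ and $|\im x|\leq\gamma/\delta$, the chain rule gives
\[
|G'(x)|\leq C\sum_m|w_m|\,\ee^{-2|w_m||\re x-p_m|}.
\]
We use $\hat G(k)=\widehat{G'}(k)/(\ii k)$ and shift the line of integration to obtain
\begin{equation}\label{eq:deepupper}
|\hat G(k)|\leq C|k|^{-1}\ee^{-\gamma|k|/\delta}.
\end{equation}
If instead $G$ is a derivative in $w_m$ or $b_m$, then $|G(x)|\leq C(1+|x|)\ee^{-2|w_m||x-p_m|}$ for real $x$, so $|\hat G(k)|\leq C(1+1/\delta)^2$. In all cases $|\hat G(k)|\leq\ee^{C\Omega}$ for $|k|\geq1$. The exponential decay in $x$ also shows that these transforms are holomorphic in $\bm\vartheta$ and commute with differentiation in the parameters.

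\emph{Step 2: lower bounds.} Fix a coordinate $i$ and put $\xi_i=|k_i^1|/\delta$. Let $\bm v\in\mathbb C^n\setminus\{0\}$, and choose $m$ with $|v_m|=\|\bm v\|_\infty$. If $\theta$ is a last-layer parameter of this coordinate, we only consider $\bm v$ supported on its neuron.

Choose a path from the first layer to output $m$, with one neuron in each layer. If the coordinate is special, let the path pass through the edge or neuron that carries $\theta$. Set all upper parameters to zero except $\theta$ and the weights $t_2,\dots,t_H$ along the path. All outputs other than $m$ then vanish identically, and
\[
\partial_{t_2}\cdots\partial_{t_H}\,y_m^{(H)}\Big|_{t_2=\dots=t_H=0}=\tanh'(\beta)\,\tanh(wx+b).
\]
Here $(w,b)$ are the parameters of the first neuron of the path, while $\beta=\theta$ if $\theta$ is an upper bias of this coordinate and $\beta=0$ otherwise.

Let $\phi$ be the transform of that first neuron at $k_i^1$. The function $\bm\vartheta\mapsto\bm v\cdot\bm X_i(k_i^1)$ then has a derivative in distinct variables whose value at the origin is:
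\begin{itemize}
\item $v_m\phi$ if the coordinate is not special (differentiate in all $t_l$);
\item $v_m\phi$ if $\theta$ is one of the $t_l$ (differentiate in the others);
\item $v_m\mu_\theta\phi$ if $\theta$ is $w$ or $b$ (differentiate in all $t_l$);
\item $-2v_m\phi$ if $\theta$ is an upper bias (differentiate in all $t_l$ and in $\theta$, and use $\tanh'''(0)=-2$).
\end{itemize}
By \eqref{eq:tanh}, $|\phi|\geq c|k_i^1|^{-1}\ee^{-\pi B\xi_i/2}$. This is at least $\ee^{-C\Omega}$, because $|k_i^1|=\xi_i\delta\leq\ee^{\Omega}$. The multipliers in \eqref{eq:phi} satisfy
\[
|\mu_b|\geq1/\delta,\qquad|\mu_w|\geq h(1/\delta)/\delta\geq h(1)(1+\delta)^{-3},
\]
so they too are at least $\ee^{-C\Omega}$.

We normalize $\bm v\cdot\bm X_i(k_i^1)$ by the upper bounds of Step 1 and apply Lemma~\ref{lem:cartan}. We can take $A=C\Omega$ for a special coordinate and $A=C(1+\xi_i)$ otherwise. With $s=c/\Omega$, this gives
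\begin{equation}\label{eq:deeplower}
\E|\bm v\cdot\bm X_i(k_i^1)|^{-s}\leq(\|\bm v\|_\infty\,\Gamma_i)^{-s},\qquad
\Gamma_i=\begin{cases}\ee^{-C\Omega},&i\text{ special},\\|k_i^1|^{-1}\ee^{-C(1+\xi_i)},&\text{otherwise}.\end{cases}
\end{equation}

\emph{Step 3: combining the coordinates.} Let $\alpha$ index an entry of $T_\theta$ of largest modulus. Apply \eqref{eq:deeplower} successively to the independent vectors $\bm X_1,\dots,\bm X_d$, using $\|\bm v\|_\infty\geq|v_{\alpha_i}|$ at the $i$th step. This yields the first of the bounds
\[
\E|\partial_\theta u(\bk^1)|^{-s}\leq\Big(|(T_\theta)_\alpha|\prod_i\Gamma_i\Big)^{-s},\qquad
|\partial_\theta u(\bk^2)|\leq|(T_\theta)_\alpha|\prod_i\|\bm X_i(k_i^2)\|_1 ,
\]
and the second is the triangle inequality. For a coordinate that is not special, \eqref{eq:deepupper} gives
\[
\frac{\|\bm X_i(k_i^2)\|_1}{\Gamma_i}\leq\frac CM\,\ee^{C(1+\xi_i)-\gamma M\xi_i}\leq\ee^{-3},
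\]
once $M$ is large in terms of $H,n,R,B$ alone. For a special coordinate this ratio is at most $\ee^{C\Omega}$. Therefore $\E|\partial_\theta u(\bk^2)/\partial_\theta u(\bk^1)|^s\leq C\ee^{-3sd}$. By Markov's inequality,
\begin{equation}\label{eq:deepamp}
|\partial_\theta u(\bk^2)|\leq\ee^{-2d}|\partial_\theta u(\bk^1)|
\end{equation}
outside an event of probability at most $C\ee^{-sd}$.

\emph{Step 4: the phase.} Choose a coordinate $i$ that is not special, and condition on everything except its centres $\bm p\in[0,2\pi]^n$. Write $\bm p=\bm p^0+\tau(1,\dots,1)$, where $\tau\in[0,2\pi]$ and $\bm p^0$ lies on one of the $n$ faces $\{p_m=0\}$. This change of variables has Jacobian one. The shift $\tau$ translates $\bm y_i$, so it multiplies $u(\bk^1)$ and $\partial_\theta u(\bk^1)$ by $\ee^{-\ii k_i^1\tau}$.

Applying Lemma~\ref{lem:phase} for each $\bm p^0$ and summing over the faces gives \eqref{eq:phase} with right-hand side $n\sqrt\varepsilon$. Take $\varepsilon=\ee^{-d}$ and combine this with \eqref{eq:deepamp} and \eqref{eq:grad}. A union bound over $\theta$ completes the proof.
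\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have shown that the F-Principle for TNNs does not require small weights. Each coordinate contributes a factor in favour of the lower frequency, and these factors multiply in every tensor format. For shallow networks we obtained the optimal exponent of the exceptional probability, and in the model of \cite{hqy} its exact order. Within this framework, enlarging the first-layer weights cannot remove the bias between frequencies that are ordered in all of many coordinates.

Several limitations remain. As in \cite{xu18,hqy}, we use the Fourier transform on the whole space, so boundary effects and frequencies with a zero component are not covered. Apart from Proposition~\ref{prop:det}, the results describe the gradients at initialization. The constants have not been optimized, and we make no numerical claim for moderate $d$. For deep sub-networks, the factor $M$ depends on the depth, the width and the constants $R$ and $B$, and we do not know whether it can be taken arbitrarily close to one.

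\begin{thebibliography}{99}
\bibitem{brudnyi} A.~Brudnyi, On local behavior of analytic functions, arXiv:math/9908105, 1999.
\bibitem{hqy} J.~Huang, Y.~Qiu and R.~You, Frequency-adaptive tensor neural networks for high-dimensional multi-scale problems, arXiv:2508.15198, 2025.
\bibitem{liu} Z.~Liu, W.~Cai and Z.-Q.~J.~Xu, Multi-scale deep neural network (MscaleDNN) for solving Poisson--Boltzmann equation in complex domains, Commun. Comput. Phys., 28 (2020), 1970--2001.
\bibitem{luo} T.~Luo, Z.~Ma, Z.-Q.~J.~Xu and Y.~Zhang, Theory of the Frequency Principle for general deep neural networks, arXiv:1906.09235, 2019.
\bibitem{lm} Y.~Luo and D.~Meng, Separable neural networks: Approximation theory, NTK regime, and preconditioned gradient descent, International Conference on Learning Representations, 2026.
\bibitem{mahler} K.~Mahler, On some inequalities for polynomials in several variables, J. London Math. Soc., 37 (1962), 341--344.
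\bibitem{nsv} F.~Nazarov, M.~Sodin and A.~Volberg, Local dimension-free estimates for volumes of sublevel sets of analytic functions, arXiv:math/0108213, 2001.
\bibitem{nw} D.~Nguyen and B.~Widrow, Improving the learning speed of 2-layer neural networks by choosing initial values of the adaptive weights, International Joint Conference on Neural Networks, 1990.
\bibitem{rahaman} N.~Rahaman et al., On the spectral bias of neural networks, International Conference on Machine Learning, 2019, 5301--5310.
\bibitem{raissi} M.~Raissi, P.~Perdikaris and G.~E.~Karniadakis, Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations, J. Comput. Phys., 378 (2019), 686--707.
\bibitem{rtw} M.~Rapaport, T.~Tkocz and I.~Wu, Negative moments of Steinhaus sums, arXiv:2512.09077, 2025.
\bibitem{vemuri} S.~K.~Vemuri, T.~B\"uchner, J.~Niebling and J.~Denzler, Functional tensor decompositions for physics-informed neural networks, International Conference on Pattern Recognition, Springer, 2025, 32--46.
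\bibitem{wg} Y.~Wang and Y.~Gu, General frequency principle for linear approximation classes, arXiv:2610.41179, 2026.
\bibitem{wxj} Y.~Wang, H.~Xie and P.~Jin, Tensor neural network and its numerical integration, J. Comput. Math., 42 (2024), 1714--1742.
\bibitem{repnn} Y.~Wang, T.~Zhou and X.~Meng, RepNN: Tackling spectral bias in deep neural networks for regression and PDE problems via parameter reparameterization, arXiv:2606.16575, 2026.
\bibitem{xu18} Z.-Q.~J.~Xu, Understanding training and generalization in deep learning by Fourier analysis, arXiv:1808.04295, 2018.
\bibitem{xu20} Z.-Q.~J.~Xu, Y.~Zhang, T.~Luo, Y.~Xiao and Z.~Ma, Frequency Principle: Fourier analysis sheds light on deep neural networks, Commun. Comput. Phys., 28 (2020), 1746--1767.
\end{thebibliography}

\end{document}
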